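# Limits of Independent Priors for Ranking LLMs with Multi-Level Judges

Claude

*Autonomous unpublished manuscript*

**Abstract.** When LLM judges score on three or more levels, their score distributions need not determine the ranking of the candidates. Vossler et al. (2025) express the remaining uncertainty through Bayesian priors and report improved coverage of the true ranks. We determine limits on what better priors can achieve. First, with independent Dirichlet priors on the candidates, their intervals can have coverage tending to zero as the leaderboard grows. This can happen with perfect judges, while the sensitivity analysis reports stability. Our main result concerns every prior that makes the judges independent of the candidates and gives small balls at least polynomial mass. With four or more levels and enough judges (four always suffice), each such prior has a leaderboard on which, along a subsequence of sample sizes, it becomes certain of the *reverse* of the true order of all but a few candidates. Independence is the obstruction: some prior that couples judges to candidates satisfies the same mass condition and asymptotically covers the nominal fraction of ranks on every leaderboard.

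## 1 INTRODUCTION

Free-form answers from large language models (LLMs) are often scored by other LLMs, with no gold-standard labels. The resulting leaderboard is subject to sampling noise and to uncertainty about the judges. More questions reduce the first but need not reduce the second.

Vossler et al. (2025) describe this problem geometrically. A judge is a simplex, and a candidate's true score distribution gives its barycentric coordinates. They show that judges who treat all candidates alike identify the ranking with $M=2$ score levels, but not in general with $M\ge3$. They then place a prior on judge quality, report credible intervals for ranks, and check robustness by varying the prior. We ask: *(i) can this procedure fail when its likelihood is correct, and (ii) can a better prior prevent failure?*

Theorem 1 answers the first question for every $M\ge3$. When candidates have independent Dirichlet priors, a long leaderboard fixes the judge's simplex through the prior. An arbitrarily small error in that prior can then drive coverage to zero.

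Natural repairs include hierarchical priors on the candidates, extra mass on extreme judges, and priors tuned to the number of candidates. Theorem 2, our main result, shows that no such repair guarantees coverage while judges and candidates remain independent a priori. It needs $M\ge4$, enough judges and a standard prior-mass condition. Theorem 3 shows that a guarantee becomes possible once independence is dropped.

## 2 RELATED WORK

**Priors for LLM judges.** The negative result of Vossler et al. (2025) concerns identifiability, and leaves open whether credible intervals can be valid. In a Bradley–Terry model, Xu et al. (2026) show that the prior decides how apparent quality is split between true quality and judge bias. They analyze shrinkage priors, whereas our lower bound ranges over all regular independent priors.

**Coverage under partial identification.** Credible sets from smooth priors can miss parts of an identified set (Moon and Schorfheide, 2012; Gustafson, 2012). That argument does not apply to priors with atoms or singular components at extreme parameter values, which Theorem 2 allows. Müller and Norets (2016) obtain priors with frequentist coverage by a fixed-point argument. Theorem 3 adapts their idea to the fraction of ranks covered.

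**Many latent parameters.** Inference can fail when the number of nuisance parameters grows (Neyman and Scott, 1948), and a simplex can be learned from uniform samples inside it (Anderson et al., 2013). Theorem 1 combines these observations with the consistency method of Schwartz (1965).

**Nested simplices.** Nonnegative matrix factorizations correspond to simplices nested between two polytopes (Mond et al., 2003; Vavasis, 2009). We use the infinitesimal rigidity of Krone and Kubjas (2021). Our comparison of four datasets borrows the cut-and-paste idea from communication complexity (Bar-Yossef et al., 2004).

## 3 A GEOMETRIC SETUP

There are $J$ judges and $K$ candidates, and no judge is a candidate. Candidate $k$ has true score distribution $\pi_k$ on $\{1,\dots,M\}$. Column $m$ of the confusion matrix $\Theta_j$ is the distribution of judge $j$'s score when the true score is $m$.

**Assumption 1 (Constant, monotone judges).** Each $\Theta_j$ is the same for all candidates. For every $l$, the probability of a score of at least $l$ is nondecreasing in the true score.

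This is the strong constancy assumption of Vossler et al., with the monotonicity built into their prior.

**1. Configurations and tables.** Stack the $\Theta_j$ into a $JM\times M$ matrix $\Theta$, and let $\Pi=(\pi_1,\dots,\pi_K)$. The *configurations* $w=(\Theta,\Pi)$ satisfying Assumption 1 form a polytope $\mathcal W$. The *table* of $w$ is $\Gamma(w)=\Theta\Pi$. As in the likelihood of Vossler et al., we observe $n$ independent draws from each $\Theta_j\pi_k$, independently across $(j,k)$. A prior $\mu$ gives a posterior $\mu_n$.

**2. Ranks and coverage.** Let $s=(1,\dots,M)$. The rank $\sigma_k$ is the position of $s^\top\pi_k$ in increasing order, with ties broken by index. Fix $\alpha\in(0,1)$. The credible interval for candidate $k$ is
$$I_k=\{r:\ \mu_n(\sigma_k\le r)\ge\alpha/2,\ \ \mu_n(\sigma_k\ge r)\ge\alpha/2\}.$$
*Coverage* is the fraction of candidates whose true rank lies in their interval.

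**3. Priors.** A prior is *independent* if $\Theta$ and $\Pi$ are independent under it. Dependence among the judges, and among the candidates, is unrestricted. A prior on a polytope is *regular* if each point has constants $c,D>0$ such that the ball of radius $r\le1$ about it has mass at least $cr^D$. Any prior becomes regular when mixed with a positive amount of the uniform distribution.

## 4 THEORETICAL LIMITS OF INDEPENDENT PRIORS

### 4.1 3+-level scoring: growing leaderboards

The full model of Vossler et al. relaxes constancy by replacing $\pi_k$, for judge $j$, with
$$(1-W_kR_j)\pi_k+W_kR_jZ_k.$$
Here $Z_k$ is Dirichlet, $R_j\sim\mathrm{Beta}(\omega J,J)$ and $W_k\sim\mathrm{Beta}(\omega K,K)$. The value $\omega=0$ means $R_j=W_k=0$.

We call the prior *standard* if:

- $(\Theta,\omega)$ has a fixed law, with $\omega$ bounded and $\Theta$ regular on the monotone judges;
- given $(\Theta,\omega)$, the other variables are independent, and each $\pi_k$ has a fixed Dirichlet law $G$.

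The Dirichlet law for $\pi_k$ is our assumption. Their weight-propagation prior on judges, with a Dirichlet first column, is regular for every value of its hyperparameter $\beta_{\max}$ (Appendix B.2).

Suppose the candidates fill a slightly smaller simplex than $G$ predicts. The posterior explains this by moving the judge's vertices inward. With three or more levels, that move can tilt the direction along which candidates are ranked.

> **Theorem 1.** Let $M\ge3$ and $J\ge1$, and let the true judges $\Theta_j^0$ be monotone and invertible. Let $A$ be an invertible column-stochastic matrix such that each $\Theta_j^0A$ is monotone, has positive entries and has a strictly decreasing first row. Suppose $s^\top A$ is not an increasing arithmetic progression. Let the true candidates be $A\pi'_k$, with $\pi'_k$ drawn independently from $G$.
>
> If $K,n\to\infty$ with $\log n=o(K)$, then under every standard prior with candidate law $G$, in probability:
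>
> (i) coverage tends to $0$;
>
> (ii) the mean interval length is $o(K)$;
>
> (iii) for any two such priors, the orderings by posterior mean rank have Spearman correlation tending to $1$.

Part (iii) says that varying $\omega$ or $\beta_{\max}$ gives no warning.

**Example 1: Perfect judges.** Take $\Theta_j^0=I$. Any generic positive $A$ with strictly monotone columns qualifies, and such matrices exist arbitrarily close to $I$.

**Example 2: A strict judge.** Take
$$\Theta_j^0=\begin{pmatrix}.8&.7&.1\\.1&.15&.1\\.1&.15&.8\end{pmatrix},\qquad A=\begin{pmatrix}.1&.3&.55\\.8&.5&.1\\.1&.2&.35\end{pmatrix}.$$
The product has first row $(.65,.61,.545)$ and last row $(.21,.265,.35)$. Since $s^\top A=(2,1.9,1.8)$, the proof shows that the correlation between estimated and true ranks tends to $-1$.

### 4.2 4+-level scoring: arbitrary independent priors

We now fix $K$ and allow the prior on $\mathcal W$ to be designed for the given $M,J,K$.

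We build a table that is explained by one isolated simplex $X$ and also by a continuum of simplices $Y_t$. Most candidates lie on a segment, which $X$ and $Y_t$ rank in opposite directions. Changing only the judges isolates a single $Y_t$ while keeping $X$ feasible. So does changing only the candidates, or changing both.

To avoid false certainty on these three modified tables, the prior must give $X$ and $Y_t$ comparable weight on each. Independence then forces comparable weights on the original table, because
$$\text{odds(original)}\approx\frac{\text{odds(new judges)}\times\text{odds(new candidates)}}{\text{odds(both new)}}.$$
At the sampling resolution $n^{-1/2}$, the continuum contains about $\sqrt n$ distinct simplices. Together they overwhelm $X$.

> **Theorem 2.** Let $M\ge4$, $J(M-2)\ge M+3$ and $K\ge M+5$. For every regular independent prior on $\mathcal W$, there are a true configuration in $\mathcal W$ and a sequence $n\to\infty$ along which the following holds.
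>
> There is a fixed set of $K-M-3$ candidates, with distinct expected scores, such that the posterior probability of the exact reverse of their true order tends to $1$ in probability. In particular, coverage is at most $(2M+7)/K$ with probability tending to $1$.

Four judges suffice for $M\ge4$, three for $M\ge5$, and two for $M\ge7$. The true judges in the construction are strictly monotone.

## 5 A COUPLED PRIOR

The obstruction disappears if the prior chooses the table first and its explanation second. Call a ranking *compatible* if some configuration with the true table produces it.

> **Theorem 3.** For all $M,J,K$ and $\alpha$, there is a regular prior on $\mathcal W$ such that, for every true configuration in $\mathcal W$, with probability tending to $1$ as $n\to\infty$:
>
> (i) coverage is at least $1-\alpha$;
>
> (ii) each $I_k$ lies between the smallest and largest ranks of candidate $k$ in compatible rankings.

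Thus, in the setting of Theorem 2, regular priors can guarantee asymptotic coverage $1-\alpha$, but independent ones cannot guarantee more than $(2M+7)/K$.

## 6 DISCUSSION

Specifying beliefs about judges and candidates separately is convenient. In the setting of Theorem 2, it also rules out a useful coverage guarantee on large leaderboards.

The results are asymptotic and concern the likelihood of Vossler et al., which uses each judge's marginal scores. The configurations in Theorem 2 are specially constructed, and Theorem 3 gives no efficient algorithm. We have not settled Theorem 2 for $M=3$ or for fewer judges.

---

# Supplementary Materials

## A GEOMETRIC CONSTRUCTION

### A.1 Simplices, judges and candidates

Use coordinates $(q_0,q_1,q_2,z,e_5,\dots,e_M)$ on $\mathbb R^M$. All points lie in the hyperplane $u=1$, where $u=q_0+q_1+q_2+\sum e_m$. We identify affine functions on this hyperplane with linear functionals. Points of the *base* $\{e=0\}$ are written $(q_0,q_1,q_2;z)$. Let $0\le t\le\tau\le1/2$, and put $z_t=z-t(q_1-q_2)$.

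**Simplices.** The first four vertices and barycentric coordinates $\lambda_m$ of $X$ and $Y_t$ are:

| $m$ | $x_m$ | $\lambda_m$ for $X$ | $y_m$ | $\lambda_m$ for $Y_t$ |
|---|---|---|---|---|
| 1 | $(0,\frac12,\frac12;-2)$ | $\frac{q_1+q_2-q_0}2-\frac z4$ | $(0,1,0;t)$ | $q_1$ |
| 2 | $(0,\frac12,\frac12;2)$ | $\frac{q_1+q_2-q_0}2+\frac z4$ | $(0,0,1;-t)$ | $q_2$ |
| 3 | $(\frac12,\frac12,0;0)$ | $q_0+q_1-q_2$ | $(1,0,0;-1)$ | $\frac{q_0-z_t}2$ |
| 4 | $(\frac12,0,\frac12;0)$ | $q_0-q_1+q_2$ | $(1,0,0;1)$ | $\frac{q_0+z_t}2$ |

For $m\ge5$, $x_m=y_m$ is the unit vector with $e_m=1$, and $\lambda_m=e_m$. We identify a simplex with its matrix of vertices.

**Judges.** For $a\in\{*\}\cup[0,\tau]$ and $l=1,2$, define
$$g_l^\pm=\begin{cases}q_0+4q_l\pm z_t,&a=t,\\ q_0+(4-\tau)q_l+\tau q_{3-l}\pm z,&a=*.\end{cases}$$
Let $O_a$ be the polytope on which the $M+3$ functionals $q_0,q_1,q_2,g_1^\pm,g_2^\pm,e_5,\dots,e_M$ are nonnegative. Substitution shows that $O_*$ and $O_t$ both contain $X$ and $Y_t$.

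The function $20q_0+2q_2+z+\sum10m\,e_m$ strictly increases along both vertex lists. Let $h$ be an increasing affine rescaling of it with values in $[1/3,2/3]$ on every $O_a$.

We define a $JM\times M$ matrix $F_a$ whose rows are functionals, one for each judge and score.

- Each judge's top score gets $h$.
- The $J(M-2)$ middle scores get $\varepsilon f$, with $f$ running through the $M+3$ functionals above and $f=u$ in any spare positions.
- Each judge's bottom score gets $u$ minus the sum of its other rows.

Fix $\varepsilon>0$ small, uniformly in $a$ and $\tau$. Then the bottom rows are positive on $O_a$, and every nontrivial upper-tail sum strictly increases along both vertex lists. The matrix $F_a$ has rank $M$.

**Candidates.** Put $c_0=(0,\frac12,\frac12;0)$, $c_1=x_3$, $c_2=x_4$ and
$$c_\pm=(\tfrac25,\tfrac3{10},\tfrac3{10};\pm\tfrac25),\qquad \bar c=\frac{c_++c_-}2=\frac{c_0+2c_1+2c_2}5.$$
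For $b\in\{*\}\cup[0,\tau]$, the $K$ columns of $P_b$ are:

- the points $c_0,c_1,c_2,c_+,c_-,x_5,\dots,x_M$;
- two *probes*, both equal to $\bar c$ if $b=*$, and equal to $\frac1{12}(4,5,3;4+2t)$ and $\frac1{12}(4,3,5;4-2t)$ if $b=t$;
- the *line candidates* $\bar c+\eta k\,(0,-1,1;-4)$, for $1\le k\le K-M-3$.

Here $\eta>0$ is small enough that the line candidates lie in the convex hull of $c_0,c_1,c_2,c_\pm$. The barycentric formulas show that $X$ and $Y_t$ contain all columns of $P_*$ and $P_t$. Each $P_b$ has rank $M$.

For $a,b\in\{*,t\}$ and $T\in\{X,Y_t\}$, we therefore have configurations
$$w_{abT}=(F_aT,\ T^{-1}P_b)\in\mathcal W,\qquad\text{with table }\Gamma_{ab}=F_aP_b.$$
Along $(0,-1,1;-4)$, the expected score $\sum m\lambda_m$ has slope $1$ under $X$ and slope $t-1<0$ under $Y_t$.

Let $E_X\subset\mathcal W$ be the set where the line candidates' expected scores are not strictly decreasing in $k$. Let $E_Y$ be the set where they are not strictly increasing. Both sets are closed. Writing $Y$ for $Y_t$ in subscripts, the complement of $E_T$ is the event that their order under $T$ is exactly reversed.

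### A.2 Only two simplices fit

**Lemma 1.** *If $\tau=0$, the only configurations with table $\Gamma_{ab}$ are $w_{abX}$ and $w_{abY}$.*

*Proof.* Since $F_a$ and $P_b$ have rank $M$, every such configuration is $(F_aT,T^{-1}P_b)$ for a simplex $T\subset O_0$ containing the candidates.

The points $x_5,\dots,x_M$ are vertices of $O_0$, hence of $T$. The base of $O_0$ is a face containing a three-dimensional set of candidates, so the other four vertices $p_1,\dots,p_4$ lie in it. They satisfy
$$|z|\le q_0+4\min(q_1,q_2).$$

Let $\lambda_l$ be the barycentric coordinates of $T$, and put $\phi(c)=\sum_l\lambda_l(c)|z(p_l)|$. Then
$$\tfrac25=\sum_l\tfrac12\big(\lambda_l(c_+)-\lambda_l(c_-)\big)z(p_l)\le\phi(\bar c),$$
and therefore
$$\phi(c_0)+2\phi(c_1)+2\phi(c_2)\ge2.\tag{1}$$
A point on a face of $O_0$ puts weight only on vertices in that face. We have $|z|\le2$ on $\{q_0=0\}$, and $|z|\le q_0$ on $\{q_1=0\}$ and $\{q_2=0\}$. Hence $\phi(c_0)\le2$ and $\phi(c_1),\phi(c_2)\le1/2$. Representing $c_1$ and $c_2$ also requires a vertex $p'$ with $q_2=0<q_1$ and a vertex $p''$ with $q_1=0<q_2$.

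*Case $\phi(c_0)>0$.* Two vertices carrying $c_0$ have $q_0=0$ and nonzero heights $z$ of opposite sign. Both have $q_1,q_2>0$. So $p'$ and $p''$ are the only vertices on the faces $q_2=0$ and $q_1=0$, and they equal $c_1$ and $c_2$. Now (1) gives $\phi(c_0)=2$, so the first two vertices are $x_1,x_2$.

*Case $\phi(c_0)=0$.* Now (1) gives $\phi(c_1)=\phi(c_2)=1/2$. Each of the faces $q_1=0$ and $q_2=0$ thus has a vertex with $z=q_0>0$ and another with $z=-q_0<0$.

If two vertices have $q_0=0$, the other two lie on both faces and equal $y_3,y_4$. Then $p'=y_1$ and $p''=y_2$.

Otherwise $c_0$ is itself a vertex. The vertex other than $c_0,p',p''$ lies on both faces, and by the symmetry $z\mapsto-z$ we may take it to be $y_4$. Representing $c_1,c_2$ then forces $p'=(\frac13,\frac23,0;-\frac13)$ and $p''=(\frac13,0,\frac23;-\frac13)$. All four vertices have $z\ge-1/3$, so $c_-\notin T$, a contradiction.

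Thus $T$ has the vertices of $X$ or of $Y_0$. The bottom rows of $F_a$ strictly decrease along both lists, so Assumption 1 fixes the labeling. ∎

### A.3 Stability

Call $w_{*tY}$, $w_{t*Y}$, $w_{ttX}$ and $w_{**X}$ the *rigid* configurations.

**Lemma 2.** *There are $\tau>0$ and $C$ such that, for all $t\in[0,\tau]$ and each rigid $w_{abT}$,*
$$\|w-w_{abT}\|\le C\|\Gamma(w)-\Gamma_{ab}\|\qquad\text{for all }w\in E_T.$$

*Proof.* Otherwise there are $\tau_i\to0$, rigid configurations $w_i^0$ of one fixed type, and $w_i\in E_T$ with
$$\|w_i-w_i^0\|>i\,\|\Gamma(w_i)-\Gamma(w_i^0)\|.$$
By compactness and Lemma 1, both sequences converge to the same configuration $(\Theta,\Pi)=(FT,T^{-1}P)$ at $\tau=0$.

Along a subsequence, the normalized differences converge to some $(\dot\Theta,\dot\Pi)\ne0$ with $\dot\Theta\Pi+\Theta\dot\Pi=0$. By full rank, $\dot\Theta=F\xi T$ and $\dot\Pi=-T^{-1}\xi P$ for a linear map $\xi$. The column sums give $u\circ\xi=0$.

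An entry that vanishes in every $w_i^0$ can only increase. This gives two rules:

- **Outer rule.** If a defining functional $f$ of $O_a$ vanishes at a vertex $p$, then $f(\xi p)\ge0$.
- **Inner rule.** If $\lambda_m$ vanishes at a candidate $c$, then $\lambda_m(\xi c)\le0$.

Every incidence used below holds for all $t$ and $\tau$. We show that $\xi=0$, which is a contradiction.

*Reduction to the base.* Let $m\ge5$. A defining functional that vanishes at $x_m$ is a nonnegative combination of the $\lambda_l$ with $l\ne m$. The two rules force it to vanish at $\xi x_m$. These functionals and $u$ span the dual space, so $\xi x_m=0$.

Next, $e_m\circ\xi$ is nonnegative at the four base vertices. It is nonpositive at $c_\pm$, and hence at $\bar c$, which is a strictly positive combination of those vertices. So it vanishes on the base. Write the remaining components of $\xi$ as $\xi_0,\xi_1,\xi_2,\xi_z$, with $\xi_0+\xi_1+\xi_2=0$.

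*The simplex $X$.* At $x_3=c_1$, the outer rule gives $\xi_2\ge0$, and the inner rule gives $\xi_1\ge0$ and $\xi_0\ge|\xi_z|/4$. So $\xi x_3=0$, and likewise $\xi x_4=0$.

At $c_0=(x_1+x_2)/2$, the inner rule gives $\xi_1,\xi_2\ge0$, hence $\xi_0\le0$. The outer rule gives $\xi_0\ge0$ at $x_1$ and $x_2$. Thus $\xi_0\equiv0$.

The inner rule at $c_+=(x_2+2x_3+2x_4)/5$ gives $\xi_z(x_2)\ge0$. At $x_2$, the outer rule for $g_1^-,g_2^-$ gives $\xi_z\le4\min(\xi_1,\xi_2)=-4|\xi_1|$. So $\xi x_2=0$, and likewise $\xi x_1=0$.

*The simplex $Y_0$.* We have $\xi_2\ge0$ at $y_1,y_3,y_4$ and $\xi_2\le0$ at $c_1=(2y_1+y_3+y_4)/4$. So $\xi_2$ vanishes at these three vertices. Likewise $\xi_1$ vanishes at $y_2,y_3,y_4$.

We have $\xi_0\ge0$ at $y_1,y_2$, and $\xi_0\pm\xi_z\le0$ at their midpoint $c_0$. It follows that $\xi_0,\xi_1,\xi_2$ vanish identically and $\xi_z(c_0)=0$.

The outer rule gives $\xi_z(y_4)\le0$, and the inner rule at $c_+=(3c_0+2y_4)/5$ gives $\xi_z(y_4)\ge0$. Likewise $\xi_z(y_3)=0$. Hence $\xi_z=\kappa(q_1-q_2)$ for some $\kappa$.

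If $a=t$, both $g_2^\pm$ vanish at $y_1$. If $b=t$, then $\lambda_3$ vanishes at both probes. Either way $\pm\kappa\ge0$, so $\kappa=0$. ∎

## B PROOFS

### B.1 Likelihood bounds

Fix $M,J,K$ and a true table $\Gamma$. Let $\hat\Gamma$ be the empirical table, so that $\zeta=\sqrt n\|\hat\Gamma-\Gamma\|=O_P(1)$. For another table $\Gamma'$, let $L$ be its likelihood ratio against $\Gamma$. Put $H=\|\sqrt{\Gamma'}-\sqrt\Gamma\|_2$, with entrywise square roots.

**Lemma 3.** *There is a constant $C$, depending only on $\Gamma$, such that $L\le\exp(C\zeta^2-nH^2/2)$. For large $n$, $L\ge\exp(-C(1+\zeta))$ whenever $H\le n^{-1/2}$.*

*Proof.* Sum over the positive entries of $\Gamma$. Since the tables have equal totals,
$$2n\sum\hat\Gamma\big(\sqrt{\Gamma'/\Gamma}-1\big)=-nH^2+2n\sum(\hat\Gamma-\Gamma)\frac{\sqrt{\Gamma'}-\sqrt\Gamma}{\sqrt\Gamma}.$$
The last term is $O(\zeta\sqrt nH)$. For the upper bound, use $\log x\le2(\sqrt x-1)$. For the lower bound, use $\log x\ge2(\sqrt x-1)-2(\sqrt x-1)^2$ for $x$ near $1$. ∎

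### B.2 Proof of Theorem 1

We first check the remark on regularity. The weight-propagation prior obtains each column from the previous one by moving mass upward with Dirichlet weights. By quantile coupling, every monotone judge arises this way. The map from weights to judges is Lipschitz and Dirichlet laws are regular, so the prior is regular.

**Step 1: Comparison with the prior predictive law.** Put $B_j=\Theta_j^0A$. The data have the same law as if the judges were $B_j$ and the candidates were drawn from $G$.

Consider the prior event that $\|\Theta_j-B_j\|\le1/(nK)$ and $R_j\le1/(nK)$ for all $j$. Its probability is at least $c(nK)^{-D}=e^{-o(K)}$ for some constants $c,D$. On this event, each score probability is at least $1-C/(nK)$ times its value under $B_j\pi_k$. There are $nJK$ scores, so the marginal likelihood is at least $e^{-o(K)}$ times the true probability of the data.

Let $Q$ be the joint law of parameters and data under the prior. For every event $E$ concerning both,
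$$\mathbb E\,\mu_n(E)\le e^{o(K)}Q(E).\tag{2}$$

**Step 2: The prior identifies the judge.** Let $\nu_{\Theta_1,\kappa}$ be the law of $\Theta_1((1-\kappa)\pi+\kappa Z)$, with independent $\pi\sim G$ and $Z$ distributed as $Z_k$. We claim that, for monotone $\Theta_1$ and $0\le\kappa<1$,
$$\nu_{\Theta_1,\kappa}=\nu_{B_1,0}\quad\Longrightarrow\quad(\Theta_1,\kappa)=(B_1,0).$$
Equality of supports makes $\Theta_1$ a column permutation of $B_1$. The strictly decreasing first row then gives $\Theta_1=B_1$, so $(1-\kappa)\pi+\kappa Z\sim G$.

Let $g(r)$ and $g_Z(r)$ be the probabilities that the first coordinates of $\pi$ and $Z$ exceed $1-r$. If $\kappa>0$, then
$$g(r)\le g\big(r/(1-\kappa)\big)\,g_Z(r/\kappa).$$
This fails as $r\to0$, because $g(r)\asymp r^a$ for some $a>0$ and $g_Z(r)\to0$. The claim follows.

**Step 3: Concentration.** Let $\hat\gamma_k$ be judge 1's empirical score distribution for candidate $k$. Under $Q$, condition on $(\Theta,R,\omega)$, so that the candidates are independent and identically distributed. Put
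$$\kappa=\frac{R_1\omega}{1+\omega},\qquad V_k=\Theta_1\big((1-\kappa)\pi_k+\kappa Z_k\big).$$
Then $\kappa$ is bounded away from $1$. Since $\operatorname{Var}W_k\le1/(4K)$, we have $\mathbb E\|\hat\gamma_k-V_k\|=O(n^{-1/2}+K^{-1/2})$ uniformly.

Fix $\delta>0$. Outside an event of $Q$-probability $e^{-\Omega(K)}$, the mean of $\|\hat\gamma_k-V_k\|$ is at most $\delta$, and the empirical law of the $V_k$ is within Wasserstein distance $\delta$ of $\nu_{\Theta_1,\kappa}$. Both statements follow from Hoeffding's inequality, the second through a finite net of Lipschitz functions.

Let $\mathcal A$ be the event that the empirical law of the $\hat\gamma_k$ is within $\delta$ of $\nu_{B_1,0}$. Its true probability tends to $1$. On $\mathcal A$, outside the exceptional event, $\nu_{\Theta_1,\kappa}$ is within $3\delta$ of $\nu_{B_1,0}$. By Step 2 and compactness, $(\Theta_1,\kappa)$ is then arbitrarily close to $(B_1,0)$ when $\delta$ is small.

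So for every $\epsilon>0$ there is a $\delta$ with
$$Q\Big(\mathcal A\cap\Big\{\tfrac1K\sum_k\|\pi_k-B_1^{-1}\hat\gamma_k\|>\epsilon\Big\}\Big)\le e^{-\Omega(K)}.$$
Under the true law, $K^{-1}\sum\|B_1^{-1}\hat\gamma_k-\pi'_k\|\to0$ in probability. With (2), this shows that the posterior probability of $K^{-1}\sum\|\pi_k-\pi'_k\|>2\epsilon$ tends to $0$.

**Step 4: Ranks.** Let $F'$ and $F$ be the continuous distribution functions of $s^\top\pi'_k$ and $s^\top A\pi'_k$. Put $U'_k=F'(s^\top\pi'_k)$ and $U_k=F(s^\top A\pi'_k)$. Step 3 and the Glivenko–Cantelli theorem give, in probability,
$$\frac1K\sum_k\int|\sigma_k/K-U'_k|\,d\mu_n\to0.$$
This proves (iii). By Markov's inequality, every $r\in I_k$ has $|r/K-U'_k|$ at most $2/\alpha$ times the $k$th integral. This proves (ii).

The true ranks divided by $K$ are uniformly close to the $U_k$, so (i) follows if $\Pr(U_k=U'_k)=0$. The vector $s^\top A$ is not constant, because $A$ is invertible and column-stochastic. If it is a decreasing arithmetic progression, then $U_k=1-U'_k$. Otherwise $\mathbf 1,s,A^\top s$ are linearly independent, and $(U_k,U'_k)$ has a joint density. In both cases the probability is zero. ∎

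### B.3 Proof of Theorem 2

Fix $\tau$ from Lemma 2. Let $\mathcal B_{ab}(r)$ be the set of configurations whose tables are within $H$-distance $r$ of $\Gamma_{ab}$.

**Step 1: Product neighborhoods.** Let $w=(\Theta,\Pi)$ have table $\Gamma$. Call $\Theta_{lm}$ *exposed* if $\Gamma_{lk}=0<\Pi_{mk}$ for some $k$. Call $\Pi_{mk}$ *exposed* if $\Gamma_{lk}=0<\Theta_{lm}$ for some $l$. Exposed entries are zero.

Let $N_w(r)$ consist of the configurations within $r$ of $w$ in every entry, and within $r^2$ in every exposed entry. This is the product of a set of judge panels and a set of leaderboards. For $w=w_{abT}$ and small $r$,
$$N_w(r)\subset\mathcal B_{ab}(Cr),\qquad\text{and, if }w\text{ is rigid,}\quad E_T\cap\mathcal B_{ab}(r)\subset N_w(Cr).\tag{3}$$

For the first inclusion, each product contributing to a zero entry of $\Gamma_{ab}$ has either an exposed factor or two zero factors. It is therefore at most $r^2$ on $N_w(r)$. The other entries of the table move by $O(r)$. The constant depends only on $\Gamma_{ab}$.

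For the second inclusion, Lemma 2 bounds the change in every entry by $O(r)$. An exposed entry, multiplied by a factor bounded away from zero, contributes to a table entry that is at most $r^2$. So it is $O(r^2)$.

**Step 2: The four-table identity.** Fix $t$ and $T$. The exposed entries of $\Theta$ in $w_{abT}$ do not depend on $b\in\{*,t\}$. Indeed, only the probes change with $b$, and only the rows $e_m$ vanish at them. In those rows, $c_+$ and $c_-$ already expose all four base entries.

Similarly, the exposed entries of $\Pi$ do not depend on $a$. Only the bottom rows and the rows $g_l^\pm$ change with $a$. The bottom rows are positive. The rows $g_l^\pm$ vanish at no candidate in the base. At $x_5,\dots,x_M$ they can expose only the four base entries, which $q_0,q_1,q_2$ already expose.

Put $r_i=e^{-i^2-i}$ and $v_{abT}(i)=\mu(N_{w_{abT}}(r_i))$. By independence, $v_{abT}(i)$ is a function of $(a,T)$ times a function of $(b,T)$. Hence
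$$v_{**T}(i)\,v_{ttT}(i)=v_{*tT}(i)\,v_{t*T}(i).\tag{4}$$
By regularity, $v_{abT}(i)\ge e^{-C_ti^2}$ for $i\ge1$.

**Step 3: A condition needed to avoid reversal.** Take $n_i=\lceil e^{2i^2}\rceil$. Suppose a rigid $w_{abT}$ is the truth. Lemma 3, split at $H=n^{-1/2}\log n$, gives
$$\mu_n(E_T)\le O_P(1)\,\frac{\mu\big(E_T\cap\mathcal B_{ab}(n^{-1/2}\log n)\big)+e^{-(\log n)^2/2}}{\mu\big(\mathcal B_{ab}(n^{-1/2})\big)}.$$
Since $r_{i-1}=e^{-i^2+i}$, regularity and (3) bound the numerator at $n=n_i$ by $2v_{abT}(i-1)$ for large $i$.

If $v_{abT}(i-1)/\mu(\mathcal B_{ab}(n_i^{-1/2}))$ has lower limit zero for some rigid configuration, then $\mu_n(E_T)\to0$ in probability along a subsequence. This is the claimed reversal.

Suppose instead that for every $t$ there is $c_t>0$ such that all four rigid configurations satisfy
$$v_{abT}(i-1)\ge c_t\,\mu\big(\mathcal B_{ab}(n_i^{-1/2})\big)\qquad\text{for all large }i.\tag{5}$$
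We derive a contradiction.

**Step 4: Transfer to the original table.** By (3) and (5), for large $i$,
$$v_{*tY}(i-1)\ge c_tv_{*tX}(i),\qquad v_{t*Y}(i-1)\ge c_tv_{t*X}(i),\qquad v_{ttX}(i-1)\ge c_tv_{ttY}(i).$$
Let $\Lambda_t(i)\ge1$ be the product of $v(i-1)/v(i)$ over the four rigid configurations. Multiplying the three inequalities and applying (4) to both simplices gives
$$v_{**Y_t}(i)\ge c_t^3\,v_{**X}(i-1)/\Lambda_t(i).$$
The ratios telescope, so $\sum_{i\le2N}\log\Lambda_t(i)=O_t(N^2)$. Thus only $O_t(1)$ indices $i\in(N,2N]$ have $\log\Lambda_t(i)>i^2/4$. For each $t$, the inequality
$$v_{**Y_t}(i)\ge e^{-i^2/2}\,v_{**X}(i-1)\tag{6}$$
therefore holds for a fraction tending to $1$ of the indices in $(N,2N]$. By bounded convergence, there are arbitrarily large $i$ for which (6) holds on a set of $t$ of Lebesgue measure at least $\tau/2$.

**Step 5: Summing over the continuum.** Under $Y_t$, candidate $c_1$ has $\lambda_3=(1+t)/4$. So any one configuration belongs to $N_{w_{**Y_t}}(r_i)$ only for a set of $t$ of measure at most $8r_i$. By (3), for large $i$ all these neighborhoods lie in $\mathcal B_{**}(n_i^{-1/2})$. For the indices found in Step 4, Fubini's theorem gives
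$$\mu\big(\mathcal B_{**}(n_i^{-1/2})\big)\ge\frac1{8r_i}\int_0^\tau v_{**Y_t}(i)\,dt\ge\frac\tau{16}\,e^{i^2/2}\,v_{**X}(i-1).$$
This contradicts (5) for $w_{**X}$, and proves the reversal.

**Step 6: Coverage.** Put $K'=K-M-3$. The line candidate in true position $k$ among these $K'$ has true rank in $[k,k+M+3]$. Once the reversal has posterior probability above $1-\alpha/2$, its interval lies in $[K'+1-k,\ K'+1-k+M+3]$. These ranges meet only if $|2k-K'-1|\le M+3$, which holds for at most $M+4$ values of $k$. Adding the other $M+3$ candidates gives $2M+7$. ∎

### B.4 Proof of Theorem 3

Choose $\alpha'\in(\alpha,1)$ with $\lfloor\alpha'K\rfloor=\lfloor\alpha K\rfloor$.

**Step 1: A distribution on rankings.** Let $\Sigma$ be a nonempty set of rankings and $\nu$ a distribution on it. For $\sigma\in\Sigma$, let $N(\sigma,\nu)$ count the candidates $k$ for which
$$\nu\{\sigma':\sigma'_k\le\sigma_k\}<\alpha'/2\quad\text{or}\quad\nu\{\sigma':\sigma'_k\ge\sigma_k\}<\alpha'/2.$$
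The sets $\mathcal F_\sigma=\{\nu:N(\sigma,\nu)\le\alpha'K\}$ are closed. Since $\sum_\sigma\nu(\sigma)N(\sigma,\nu)\le\alpha'K$, every $\nu$ lies in $\mathcal F_\sigma$ for some $\sigma$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma says that closed sets with this property have a common point $\nu_\Sigma$. Thus $N(\sigma,\nu_\Sigma)\le\alpha K$ for every $\sigma\in\Sigma$.

**Step 2: Choosing the table first.** Let $\Psi(w)=\sqrt{\Gamma(w)}$ and $\mathcal D=\Psi(\mathcal W)$. For $y\in\mathcal D$, let $\Sigma(y)$ be the set of rankings attained on $\Psi^{-1}(y)$. These objects are semialgebraic. We use three standard facts (Bochnak et al., 1998; Yomdin and Comte, 2004).

1. $\mathcal D$ has a finite partition into smooth semialgebraic strata on which $\Sigma(y)$ is constant, such that a stratum meeting the closure of another has smaller dimension.
2. A semialgebraic surjection has a semialgebraic section.
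3. A semialgebraic set of dimension at most $d$ has $d$-dimensional volume at most $Cr^d$ in any ball of radius $r$. The constant depends only on the ambient dimension and the number and degrees of the defining polynomials.

Define $\mu^0$ as follows. Draw $y$ from the normalized sum of the volume measures of the strata. Draw $\sigma\sim\nu_{\Sigma(y)}$. Use fact 2 to select a configuration with image $y$ and ranking $\sigma$.

Suppose the true value of $\Psi$ is $y_0$, in a stratum of dimension $d_0$. By Lemma 3, that stratum contributes at least $ce^{-C(1+\zeta)}n^{-d_0/2}$ to the integrated likelihood ratio. Any other stratum whose closure contains $y_0$ has dimension $d>d_0$, and contributes $O_P(n^{-d/2})$ by fact 3. The remaining strata contribute exponentially little. Hence the posterior law of the ranking under $\mu^0$ tends in probability to $\nu_{\Sigma(y_0)}$.

**Step 3: Making the prior regular.** Let $d=\dim\mathcal D$, which is the maximal rank of the derivative of $\Psi$ on the relative interior of $\mathcal W$. Let $\mu^1$ have density on $\mathcal W$ proportional to the $d$-dimensional Jacobian of $\Psi$. Where this Jacobian is positive, the fibers of $\Psi$ are manifolds, and their volumes are uniformly bounded by fact 3. The coarea formula shows that the density is integrable, and that the law of $\Psi$ under $\mu^1$ is at most $C$ times its law under $\mu^0$.

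The square root has derivative at least $1/2$ on $(0,1]$. So the density of $\mu^1$ is at least a constant times the absolute value of a nonzero polynomial, namely a $d\times d$ minor of the derivative of $\Gamma$. A ball of radius $r\le1$ centered in $\mathcal W$ contains a relative ball of radius $cr$ inside $\mathcal W$. By equivalence of norms on polynomials of bounded degree, the latter has mass at least $c'r^D$. Thus $\mu^1$ is regular.

Take $\mu=(1-\epsilon)\mu^0+\epsilon\mu^1$, which is regular. For all data, the posterior weight of the second component is at most $\rho=C\epsilon/(1-\epsilon)$. Choose $\epsilon>0$ so that $\rho<\alpha/2$ and $(1-\rho)\alpha'>\alpha$.

Let $\sigma$ be the true ranking. With probability tending to $1$, every candidate not counted by $N(\sigma,\nu_{\Sigma(y_0)})$ has both posterior tail probabilities above $\alpha/2$ at its true rank. This proves (i). Also with probability tending to $1$, rankings outside $\Sigma(y_0)$ have total posterior mass below $\alpha/2$. This proves (ii). ∎
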